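\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Err}{\mathcal{E}}

\title{The Optimal Load--Error Tradeoff of Unbiased Gradient Coding\\ with Heterogeneous Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unbiased gradient coding when $k$ workers straggle independently with probabilities $p_1\le\dots\le p_k$. Song and Choi found that the best normalized residual error with fixed decoding coefficients is $1/\sum_i\eta_i$, where $\eta_i=(1-p_i)/p_i$, whatever the computation load. We allow the decoder to depend on the straggler set. At load $d$, an explicit code then achieves error at most $p_1\cdots p_{d-1}/\sum_{i\ge d}\eta_i$. We prove a converse for all linear codes, including those with random coefficients and arbitrarily many data partitions. It shows that this error is asymptotically exact for large systems of reliable workers. Together with a second code, it determines the optimal error up to an absolute constant unless the $d-1$ best workers dominate the system, and up to a factor $O(d)$ always. For many identical workers the optimum is $\Theta(p^d/((1-p^d)k))$, a factor $\Theta(d)$ below fractional repetition. We also treat fractional loads, and show that one round of feedback changes the optimal error from order $1/k$ to $(1+o(1))\,d!/(\sum_i\eta_i)^d$.
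\end{abstract}

\section{Introduction}

Large models are trained by dividing the data among worker nodes and summing their gradients at a master node. Workers that miss the deadline of an iteration, called \emph{stragglers}, leave part of this sum unavailable. \emph{Gradient coding} \cite{tandon} compensates by storing each data partition on several workers, each of which returns one linear combination of its gradients. Exact recovery needs more copies of each partition than there are stragglers. \emph{Approximate gradient coding} \cite{raviv,charles} accepts an error in exchange for fewer copies.

Most of the theory concerns identical workers with straggling probability $p$, and measures the squared error of the coefficient that each partition receives. Stochastic gradient coding \cite{bitar} uses a fixed decoder, and its error decays like $1/d$ in the load $d$. Fractional repetition with a decoder adapted to the straggler set reaches $p^d$ \cite{charles}, and Wang, Liu and Shroff \cite{wang} found the order of the load needed for a given error. Glasgow and Wootters \cite{gw} proved the lower bound $p^d/(1-p^d)$ for unbiased codes, and built graph codes with error $p^{d-o(d)}$. Recent work also shortens the messages \cite{munim}.

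Song and Choi \cite{sc} considered heterogeneous workers and a criterion that enters convergence bounds directly: the variance of the decoded sum when each of the $n$ partial gradients has squared norm at most $C$. Their main theorem solves the resulting design problem for fixed decoding coefficients. Its value is $n^2C/\sum_i\eta_i$ \cite[Theorem 1 and Lemma 2]{sc}. Their later work adds quantization to this design \cite{sc2}.

Neither direction determines what replication can achieve under this criterion. The value in \cite{sc} does not depend on the load. The per-partition lower bound of \cite{gw} gives a normalized variance of at least $p^d/((1-p^d)n)$, which vanishes as the data are divided more finely. In this paper we determine the tradeoff between load and variance. The workers, the messages and the criterion are those of \cite{sc}. The only extra freedom used by our codes is that the master chooses its coefficients after seeing who responded.

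\section{Preliminaries}

\subsection{Distributed Learning with Gradient Coding}

The loss is $L(\boldsymbol\beta)=\sum_{j=1}^nL(\mathcal D_j,\boldsymbol\beta)$. In a given iteration, let $g_j\in\mathbb R^l$ be the gradient on partition $\mathcal D_j$, and let $g=\sum_jg_j$. The indicator $\I_i$ equals $1$ if worker $i$ responds. The indicators are independent, with $\Pr(\I_i=0)=p_i$ and $0<p_1\le\dots\le p_k<1$. Put $q_i=1-p_i$ and $\eta_i=q_i/p_i$; the latter is $\delta_i^{-1}$ in \cite{sc}.

Before training, $\mathcal D_j$ is placed on a fixed set $S_j\subseteq[1:k]$ of $d_j=|S_j|$ workers. The \emph{computation load} is the average $\frac1n\sum_jd_j$. Worker $i$ sends $f_i$, and the master outputs $\hat g$, where
\[
f_i=\sum_{j:\,i\in S_j}a_{i,j}g_j,\qquad
\hat g=\sum_{i=1}^kw_if_i=\sum_{j=1}^nc_jg_j,\qquad c_j=\sum_{i\in S_j}w_ia_{i,j}.
\]
The encoding coefficients may depend on a shared random seed $\xi$ that is independent of $\I=(\I_1,\dots,\I_k)$. The decoding coefficients are arbitrary functions $w_i(\I,\xi)$ with $w_i=0$ when $\I_i=0$. The code is \emph{unbiased} if $\E c_j=1$ for every $j$, which forces $d_j\ge1$.

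\subsection{Motivations}

Suppose that all coefficients are fixed, as in \cite{sc}, and that all $g_j$ coincide. Each worker then contributes a fixed share $x_i$ of $\E\hat g$, with $\sum_ix_i=1$. The relative variance is $\sum_ix_i^2/\eta_i\ge1/\sum_i\eta_i$, however the data are placed.

Adaptive decoding avoids this obstruction. Fractional repetition, for example, merges $d$ workers into a group that fails only when all its members do. But it leaves only $k/d$ independent groups, and each reliable worker protects only one of them. Our codes let the same reliable workers protect all the others, while keeping nearly $k$ independent errors to average over.

\section{Optimal Gradient Coding with Adaptive Decoding}

We use the boundedness assumption of \cite{sc}.
\begin{assumption}\label{as}
$\|g_j\|_2^2\le C$ for all $j\in[1:n]$.
\end{assumption}
The \emph{normalized residual error} of a code is
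\[
\Err=\frac1{n^2C}\,\sup\E\|\hat g-g\|_2^2,
\]
where the supremum is over all dimensions $l$ and all gradients satisfying Assumption~\ref{as}. We call $1/\Err$ the \emph{precision}. The design problem is to find
\[
(\textbf P)\qquad\Gamma(d)=\sup\{1/\Err:\ n\ge1,\ \text{the code is unbiased and has load at most }d\}.
\]

\subsection{Optimal Tradeoff between Load and Error}

Let $P_m=p_1\cdots p_m$, with $P_0=1$, and define
\[
H_d=\sum_{m=0}^{d-1}\frac1{P_m},\qquad T_d=\sum_{i=d}^k\eta_i,\qquad
\Phi_d=\min\Big\{\frac1{P_k}-1,\ H_d(1+T_d)\Big\},\qquad
\rho_d=\frac{\sum_{i<d}q_i}{p_d(1+T_d)}.
\]
The precision obtained in \cite{sc} is $T_1$. The ratio $\rho_d$ compares the $d-1$ best workers with the rest. It never exceeds $d-1$, because $p_d(1+T_d)\ge1$. If $k\ge2d$, then $\rho_d\le1$ for identical workers, and $\rho_d=O(d/k)$ when the $p_i$ lie in a fixed compact subinterval of $(0,1)$.

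\begin{theorem}\label{main}
For all straggler probabilities and every integer $d\in[1:k]$, the following hold.
\begin{enumerate}
\item[(a)] The optimal precision satisfies
\[
\tfrac1{24}\,\Phi_d\ \le\ \Gamma(d)\ \le\ 24(1+\rho_d)\,\Phi_d.
\]
\item[(b)] It also satisfies
\begin{equation}\label{eq:I}
\Gamma(d)\ \ge\ \frac{1+T_d}{p_1\cdots p_{d-1}}-1,
\end{equation}
with equality for $d=1$ and $d=k$. The ratio of the two sides tends to $1$ along any sequence of systems with $p_k\to0$ and $\rho_d\to0$.
\item[(c)] If all $p_i$ equal $p$, then $\Gamma(d)\le(k+1)(p^{-d}-1)$. For fixed $p$ and $d$, as $k\to\infty$,
\[
\Gamma(d)\ge(1-o(1))\max\{1-p,\tfrac13\}\,k\,(p^{-d}-1).
\]
\end{enumerate}
\end{theorem}
See Appendix~\ref{pf:main} for the proof. By (b), the value in \cite{sc} remains optimal at load one, even among adaptive decoders. That case is a sampling problem without replication; see \cite{al} for related minimax results. The next theorem covers the loads between two integers.

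\begin{theorem}\label{frac}
Let $d\in[1:k-1]$ and $0\le x\le1$. Put $\rho=\max\{\rho_d,\rho_{d+1}\}$ and $\Psi=(1-x)^2/\Phi_d+1/\Phi_{d+1}$. Then
\[
\frac{\Psi}{48(1+\rho)}\ \le\ \frac1{\Gamma(d+x)}\ \le\ 96\,\Psi.
\]
\end{theorem}
See Appendix~\ref{pf:frac} for the proof. For loads between $1$ and $2$, the range used in \cite{sc}, we have $\rho\le1$. There the optimum is determined up to an absolute constant with no condition on the workers.

Both theorems rest on the following converse. Write
\[
\omega_i=\frac{q_i}{\max\{p_i,p_d\}},\qquad W=\sum_{i=1}^k\omega_i,\qquad N=\sum_{i=1}^kq_i.
\]
\begin{lemma}\label{conv}
Let $d\in[1:k]$ and $0\le x\le1$. Every unbiased code of load at most $d+x$ satisfies
\[
(1-x)^2\le\Err\cdot H_d\Big(\sqrt{(1+p_d)(W+\omega_1)}+\sqrt{8N}\Big)^2.
\]
\end{lemma}
See Appendix~\ref{pf:conv} for the proof. As in \cite{wang,gw}, we start from the event that all holders of a partition straggle. The new step is to show that the resulting errors cannot be nearly uncorrelated across partitions, because they pass through only $k$ messages. A weighted dimension count makes this precise, and it counts a rarely responding worker only in proportion to $q_i$.

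\subsection{Gradient Code Construction}\label{constr}

We first treat the data as divisible. Identify the dataset with $[0,1)$, and let $G=g_j/\sqrt C$ on $[\frac{j-1}n,\frac jn)$. A code cuts $[0,1)$ into finitely many intervals, called \emph{pieces}, each with its own holders and coefficients. It estimates $\bar g=\int G$, and we bound its mean squared error for all measurable $G$ with $\|G\|\le1$. The return to whole partitions is described below.

The \emph{base code} on a set $B$ of workers gives worker $i$ a piece of length $x_i=\eta_i/\sum_{i'\in B}\eta_{i'}$. The worker sends the integral of $G$ over its piece, and $w_i=\I_i/q_i$. The error is at most $\sum_ix_i^2/\eta_i=1/\sum_{i\in B}\eta_i$. This is the optimal structure of \cite{sc}, realized with nonnegative coefficients.\footnote{Signs matter in \cite[Lemma 1]{sc}. In the example for Scheme I there, take equal $p_i$, $C=1$ and the scalar gradients $(-1,1,1,-1)$. The variance is $32\delta/3$, while the stated bound is $16\delta/3$. With nonnegative coefficients the bound is valid.}

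A \emph{leader} is a worker that holds all the data and sends $\bar g$. Suppose an unbiased code has output $\hat g'$ and precision at least $\Gamma'>0$. Add new workers as leaders, and let $P$ be the probability that all of them straggle. With $\theta=\Gamma'/(1+\Gamma')$, decode by
\begin{equation}\label{eq:lead}
\hat g=\frac1{1-P+P\theta}\cdot
\begin{cases}\bar g,&\text{if some leader responds},\\ \theta\hat g',&\text{otherwise.}\end{cases}
\end{equation}
\begin{lemma}\label{lead}
The code \eqref{eq:lead} is unbiased, and its precision is at least $(1+\Gamma')/P-1\ge\Gamma'/P$.
\end{lemma}
See Appendix~\ref{pf:lead} for the proof.

\paragraph{Scheme I}
Workers $1,\dots,d-1$ are leaders, and workers $d,\dots,k$ run the base code. The load is $d$. By Lemma~\ref{lead}, the precision is at least the right side of \eqref{eq:I}.

\emph{Example.} Let $(p_1,p_2,p_3)=(0.1,0.2,0.5)$, $n=5$ and $d=2$. The messages are $f_1=g_1+\dots+g_5$, $f_2=g_1+\dots+g_4$ and $f_3=g_5$. The master outputs $\frac{60}{59}f_1$ if worker 1 responds, and $\frac{50}{59}(\frac54\I_2f_2+2\I_3f_3)$ otherwise. The error is $1/59$, whereas fixed decoding cannot go below $1/14$ at any load.

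\paragraph{Scheme II}
An unreliable worker adds little as a leader, so some copies are better spread over many workers. For a set $B$ of workers and an integer $s\ge1$, put
\[
\ell_i=\ln(1/p_i),\qquad\Lambda=\sum_{i\in B}\ell_i,\qquad\pi_i=\ell_i/\Lambda,\qquad b=1-e^{-\Lambda}.
\]
The \emph{spreading code} of width $s$ is defined as follows.
\begin{itemize}
\item \emph{Placement.} Each tuple $\tau\in B^s$ has a piece of length $\prod_u\pi_{\tau_u}$, held by the workers that occur in $\tau$. Let $G_\tau$ be the average of $G$ on this piece.
\item \emph{Encoding.} With $\tau\sim\pi^{\otimes s}$, worker $i$ sends $f_i=\frac1s\sum_{u=1}^s\E[G_\tau\mid\tau_u=i]$. This involves only pieces that it holds.
\item \emph{Decoding.} For each responding worker, the master independently draws a $\mathrm{Poisson}(\ell_i)$ variable $J_i$ conditioned to be positive. For a straggler, $J_i=0$. With $J=\sum_iJ_i$, it uses $w_i=J_i/(bJ)$, and outputs $0$ if $J=0$.
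\end{itemize}
\begin{lemma}\label{spread}
The spreading code is unbiased and has precision at least $\min\{e^\Lambda-1,\ s\Lambda/\kappa(\Lambda)\}$, for a function $\kappa$ with $\kappa\le2$ and $\limsup_{\Lambda\to\infty}\kappa(\Lambda)\le1$.
\end{lemma}
See Appendix~\ref{pf:spread} for the proof. Scheme II chooses $s\in[1:d]$, makes workers $1,\dots,d-s$ leaders, and runs the spreading code on the others. Every piece has at most $d$ holders. By Lemmas~\ref{lead} and~\ref{spread}, the precision is at least
\begin{equation}\label{eq:II}
\min\Big\{\frac1{P_k}-1,\ \frac{s\Lambda}{\kappa(\Lambda)P_{d-s}}\Big\},\qquad\Lambda=\sum_{i>d-s}\ell_i.
\end{equation}

\paragraph{Whole partitions and computation load}
Given $n$, assign to each partition the holders and coefficients of a piece that overlaps it, choosing one with the fewest holders. The load does not increase. The code stays unbiased, since the decoded coefficient of every piece has mean one. Only boundedly many partitions overlap two pieces, and each has length $1/n$, so $\sqrt\Err$ increases by $O(1/n)$. Hence the precision of any divisible code of load at most $d$ is a lower bound on $\Gamma(d)$. Scheme I can also be run with no loss for every $n$, by sharing the boundary partitions as in \cite{sc}. Its load is then at most $d+(k-d)/n$.

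\paragraph{Convergence behavior}
Appendix~\ref{converge} translates these bounds into iteration counts.

\section{Comparisons}

Table~\ref{tab} compares precisions in two settings. Fractional repetition is treated as a base code on disjoint groups of $d$ workers, with $d$ dividing $k$. It is therefore unbiased and uses the best piece lengths. The graph codes of \cite{gw} have $n=2k/d$ partitions, and orthogonal gradients bound their precision by $n(p^{-d}-1)$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
&Identical workers, $k\to\infty$&$d=2$, $p_1=\frac1k$, other $p_i=\frac12$\\
\midrule
Fixed decoding \cite{sc}&$k(p^{-1}-1)$&$2k-2$\\
Fractional repetition \cite{tandon,charles}&$\frac kd(p^{-d}-1)$&$\frac72k-4$\\
Graph codes \cite{gw}&$\le\frac{2k}d(p^{-d}-1)$&---\\
Schemes I and II&$\ge(\frac13-o(1))k(p^{-d}-1)$&$\ge k^2-1$\\
Any code (Theorem~\ref{main})&$\le(k+1)(p^{-d}-1)$&$O(k^2)$\\
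\bottomrule
\end{tabular}
\caption{Precision $1/\Err$. Larger is better.}\label{tab}
\end{table}

For identical workers, the gain is exponential in $d$ over fixed decoding, and of order at least $d$ over the two adaptive benchmarks. In the heterogeneous example, a single reliable worker yields a gain of order $k$ at load two.

\section{Conclusions}

The load-independent optimum of \cite{sc} is the first point of a tradeoff governed by $\Phi_d$. Two explicit schemes attain $\Phi_d$ up to an absolute constant. No linear code exceeds it by more than a factor $24(1+\rho_d)$, regardless of its decoder, its random coefficients or its number of partitions.

\appendix

\section{Convergence Analysis}\label{converge}

The following argument is standard \cite{gl}. Let $L$ be $\mu$-smooth, let Assumption~\ref{as} hold along the iterates, and put $\Delta=L(\boldsymbol\beta_0)-\inf L$. Run $\boldsymbol\beta_{t+1}=\boldsymbol\beta_t-\gamma\hat g^{(t)}$ with $\gamma\le1/\mu$, with fresh stragglers and seeds in each iteration. Smoothness and unbiasedness give
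\[
\E[L(\boldsymbol\beta_{t+1})\mid\boldsymbol\beta_t]\le L(\boldsymbol\beta_t)-\frac\gamma2\|g^{(t)}\|^2+\frac{\mu\gamma^2}2n^2C\Err.
\]
Summing over $M$ iterations,
\[
\frac1M\sum_{t=0}^{M-1}\E\|g^{(t)}\|^2\le\frac{2\Delta}{\gamma M}+\gamma\mu n^2C\Err.
\]
With a suitable $\gamma$, accuracy $\epsilon$ takes $O(\mu\Delta/\epsilon+\mu\Delta n^2C\Err/\epsilon^2)$ iterations. Compared with \cite{sc}, Scheme I multiplies the second term by at most $P_{d-1}T_1/T_d$.

\section{Discussions}

\subsection{Load on Individual Workers}

Problem (\textbf P) constrains the average load, and a leader processes the whole dataset. This can be relaxed by running separate codes on disjoint groups of workers. If each group receives data in proportion to its precision, the precisions add, since the errors are independent.

For identical workers with $2d$ dividing $k$, run Scheme I on groups of size $2d$. No worker holds more than a fraction $2d/k$ of the data, which is twice the balanced share. The precision is at least
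\[
\frac k{2d}(d+1)(1-p)p^{-d}\ge\frac{1-p}2\,kp^{-d}.
\]
For $p$ bounded away from $1$, this is still optimal up to a constant.

\subsection{Extension to Encoding with Feedback}

Suppose the master announces the set of responding workers before they encode, as in the protocol of \cite{rmg}. Then any coefficient $c_j(\I,\xi)$ that vanishes when all of $S_j$ straggles can be realized with one message per worker. The first responding holder applies the coefficient, and the master adds the messages.

Let $\Gamma^{\rm fb}(d)$ be the optimal precision in this model. Let $e_m=\sum_{|R|=m}\prod_{i\in R}\eta_i$ be the $m$th elementary symmetric polynomial in the $\eta_i$, so that $e_1=T_1$.

\begin{theorem}\label{fb}
For every $d\in[1:k]$,
\[
e_1+\dots+e_d\ \le\ \Gamma^{\rm fb}(d)\ \le\ \Bigg(\sum_{m=1}^d\sum_{u=1}^m\sqrt{\binom mu e_u}\Bigg)^2.
\]
If $d$ is fixed and the $p_i$ lie in a fixed compact subinterval of $(0,1)$, then $\Gamma^{\rm fb}(d)=(1+o(1))T_1^d/d!$ as $k\to\infty$.
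\end{theorem}
See Appendix~\ref{pf:fb} for the proof. In this regime Theorem~\ref{main} gives $\Gamma(d)=\Theta(k)$, so feedback is worth a factor $\Theta(k^{d-1})$.

\subsection{Limitations}

We do not determine the exact constant for general $p_i$. When $\rho_d$ is large, the bounds in Theorem~\ref{main}(a) can differ by a factor of order $d$. Scheme II uses up to $k^s$ pieces, so it needs finely divisible data. As in \cite{sc}, coding is linear, and the $p_i$ are known and do not depend on the assigned work.

The definition of $\Err$ allows any dimension $l$. Fixing $l$ changes it by at most a factor $\pi/2$. Indeed, for positive semidefinite $Q$, the maximum of $y^\top Qy$ over sign vectors is at least $2/\pi$ times the maximum of $\sum_{j,j'}Q_{jj'}\langle g_j,g_{j'}\rangle$ over unit vectors \cite{nes}.

\section{Proofs}

\subsection{Tools for the converse}

Fix an unbiased code with $\Err<\infty$. Put $v_j=c_j-1$ and
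\[
V=n^2\Err=\sup_{\|g_j\|\le1}\E\Big\|\sum_jv_jg_j\Big\|^2.
\]
Let $Q=\E[vv^\top]$. In terms of Gram matrices, $V=\max\{\operatorname{tr}(QK):K\succeq0,\ K_{jj}\le1\}$. This semidefinite program is strictly feasible. By duality there are $\nu_j\ge0$ with $\sum_j\nu_j=V$ and $Q\preceq\operatorname{diag}(\nu)$, that is,
\begin{equation}\label{eq:dual}
\E\langle v,h\rangle^2\le\|h\|_\nu^2:=\sum_j\nu_jh_j^2\qquad\text{for every fixed }h\in\mathbb R^n.
\end{equation}

Define
\[
Y_i=\frac{1-\I_i}{p_i}-1,\qquad Z_j=\prod_{i\in S_j}(1+Y_i).
\]
The $Y_i$ are independent, with mean $0$ and variance $\eta_i$. The variable $Z_j$ has mean $1$. It is nonzero only if all of $S_j$ straggles, in which case $v_j=-1$. Since $\E v_j=0$,
\begin{equation}\label{eq:test}
\E[v_j(Z_j-1)]=-1.
\end{equation}

The next lemma is a weighted, conditional form of the classical inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$; see, e.g., \cite{alon} for the symmetric case.

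\begin{lemma}\label{trace}
Write $v=v(X,\zeta)$, where $X$ is finite-valued and independent of $\zeta$. Let $h_1,\dots,h_m$ be $\mathbb R^n$-valued functions of $X$ with $\E[h_ih_{i'}^\top]=0$ for $i\ne i'$, and let $\alpha_1\ge\dots\ge\alpha_m>0$. Suppose that for each value of $\zeta$ there are subspaces $\{0\}=F_0\subseteq F_1\subseteq\dots\subseteq F_m$ of $L^2(X)$ such that
\begin{enumerate}
\item[(i)] $v_j(\cdot,\zeta)\in F_i$ whenever the $j$th coordinate of $h_i$ is not identically zero;
\item[(ii)] $\sum_i\alpha_i(\dim F_i-\dim F_{i-1})\le D(\zeta)$.
\end{enumerate}
Then
\[
\Big(\sum_i\E\langle v,h_i\rangle\Big)^2\le\E[D(\zeta)]\sum_i\frac{\E\|h_i\|_\nu^2}{\alpha_i}.
\]
\end{lemma}
\begin{proof}
Fix $\zeta$, and let $X'$ be an independent copy of $X$. Build an orthonormal basis $(\psi_a)$ of $F_m$ by successively extending bases of $F_1,F_2,\dots$. Let $\iota(a)$ be the step at which $\psi_a$ is added. Put
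\[
K_i(x,x')=\langle v(x,\zeta),h_i(x')\rangle,\qquad
\varphi_{i,a}(x')=\big\langle\E_X[\psi_a(X)v(X,\zeta)],\,h_i(x')\big\rangle.
\]
By (i), $K_i(\cdot,x')\in F_i$. Hence
\[
K_i(x,x')=\sum_{a:\,\iota(a)\le i}\psi_a(x)\varphi_{i,a}(x'),\qquad
\E_{X,X'}K_i(X,X')^2=\sum_{a:\,\iota(a)\le i}\|\varphi_{i,a}\|_{L^2}^2.
\]
For fixed $a$, the functions $\varphi_{i,a}$ are mutually orthogonal, because $\E[h_ih_{i'}^\top]=0$. Also $\alpha_i\le\alpha_{\iota(a)}$ for $i\ge\iota(a)$. Two applications of Cauchy--Schwarz now give
\begin{align*}
\Big|\sum_i\E_XK_i(X,X)\Big|
&=\Big|\sum_a\Big\langle\psi_a,\sum_{i\ge\iota(a)}\varphi_{i,a}\Big\rangle_{L^2}\Big|
\le\sum_a\Big(\alpha_{\iota(a)}\sum_{i\ge\iota(a)}\frac{\|\varphi_{i,a}\|_{L^2}^2}{\alpha_i}\Big)^{1/2}\\
&\le D(\zeta)^{1/2}\Big(\sum_i\frac{\E_{X,X'}K_i(X,X')^2}{\alpha_i}\Big)^{1/2}.
\end{align*}
Average over $\zeta$ and apply Cauchy--Schwarz once more. Since $X'$ is independent of $v$, \eqref{eq:dual} gives $\E\langle v,h_i(X')\rangle^2\le\E\|h_i\|_\nu^2$. This proves the claim.
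\end{proof}

\subsection{Proof of Lemma \ref{conv}}\label{pf:conv}

\emph{Step 1: weighting the partitions.}
For $m\in[1:k]$ we have
\[
\frac{H_{m+1}}{H_m}=1+\frac1{P_mH_m},\qquad P_mH_m=\sum_{u=1}^mp_{m-u+1}\cdots p_m.
\]
The last sum increases with $m$, so the ratios $H_{m+1}/H_m$ decrease. With $r=H_{d+1}/H_d>1$, it follows that
\begin{equation}\label{eq:lc}
H_m\le r^{m-d}H_d\qquad(1\le m\le k+1).
\end{equation}
Set $z_j=r^{(d-d_j)/2}$. At every integer, the convex function $m\mapsto r^{(d-m)/2}$ lies on or above the line through its values at $d$ and $d+1$. Thus $z_j\ge1-(1-r^{-1/2})(d_j-d)$, and the load constraint gives $\sum_jz_j\ge(1-x)n$.

\emph{Step 2: martingale increments.}
For $i\in S_j$ let
\[
M_{j,i}=Y_i\prod_{i'\in S_j,\ i'<i}(1+Y_{i'}).
\]
These telescope: $\sum_{i\in S_j}M_{j,i}=Z_j-1$. The variable $M_{j,i}$ depends only on $\I_1,\dots,\I_i$, and has mean zero given $\I_1,\dots,\I_{i-1}$. Hence $\E[M_{j,i}M_{j',i'}]=0$ for all $j,j'$ whenever $i\ne i'$. Moreover,
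\begin{equation}\label{eq:var}
\E M_{j,i}^2=\frac{q_i}{\prod_{i'\in S_j,\ i'\le i}p_{i'}}.
\end{equation}
We will use repeatedly that a product of the probabilities of $m$ distinct workers is at least $P_m$. By \eqref{eq:test} and Step 1,
\begin{equation}\label{eq:sum}
(1-x)n\le-\sum_j\sum_{i\in S_j}z_j\E[v_jM_{j,i}].
\end{equation}
We bound the terms with $i=\max S_j$ and the remaining terms separately.

\emph{Step 3: the last holder.}
Let $h_i$ have $j$th coordinate $z_jM_{j,i}$ if $\max S_j=i$, and $0$ otherwise. Apply Lemma~\ref{trace} with $X=\I$, $\zeta=\xi$, $\alpha_i=\omega_i$ and
\[
F_i=\operatorname{span}\{1,w_1(\cdot,\xi),\dots,w_i(\cdot,\xi)\}\qquad(1\le i\le k).
\]
The $\omega_i$ are nonincreasing. Condition (i) holds because $v_j=\sum_{i'\in S_j}a_{i',j}(\xi)w_{i'}-1$. Condition (ii) holds with $D=W+\omega_1$.

If $\max S_j=i$ and $d_j=m$, then \eqref{eq:var} and \eqref{eq:lc} give
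\[
\frac{\E M_{j,i}^2}{\omega_i}=\frac{\max\{p_i,p_d\}}{\prod_{i'\in S_j}p_{i'}}
\le\max\Big\{\frac1{P_{m-1}},\frac{p_d}{P_m}\Big\}
\le\max\{H_m,p_dH_{m+1}\}\le z_j^{-2}\max\{H_d,p_dH_{d+1}\}.
\]
Also $p_dH_{d+1}=p_dH_d+1/P_{d-1}\le(1+p_d)H_d$. Therefore $\sum_i\E\|h_i\|_\nu^2/\omega_i\le(1+p_d)H_dV$. These terms contribute at most $\sqrt{(1+p_d)(W+\omega_1)H_dV}$ to \eqref{eq:sum}.

\emph{Step 4: the other holders.}
For $u\ge0$ let $\sigma_u=2^{-u}q_1$, and let $k_u$ be the number of workers with $q_i>\sigma_u/2$. These are the workers $1,\dots,k_u$. Define $h^{(u)}$ by
\[
h^{(u)}_j=z_j\sum_{\substack{i\in S_j,\ i\ne\max S_j\\ \sigma_u/2<q_i\le\sigma_u}}M_{j,i}.
\]
This is a function of $X=(\I_1,\dots,\I_{k_u})$. Let $\zeta=(\xi,\I_{k_u+1},\dots,\I_k)$. Given $\zeta$, the function $w_i$ vanishes for every straggler $i>k_u$. So all $v_j(\cdot,\zeta)$ lie in one space of dimension at most $1+k_u+\sum_{i>k_u}\I_i$. Lemma~\ref{trace} with $m=1$ gives
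\[
\big(\E\langle v,h^{(u)}\rangle\big)^2\le(1+k_u+N)\,\E\|h^{(u)}\|_\nu^2.
\]
Since $q_1\le\min\{1,N\}$,
\[
\sum_u\sigma_u(1+k_u+N)=2q_1(1+N)+\sum_i\ \sum_{u:\,\sigma_u<2q_i}\sigma_u\le4N+4N.
\]
By \eqref{eq:var} and \eqref{eq:lc}, for each $j$,
\[
\sum_u\frac{\E(h_j^{(u)})^2}{\sigma_u}
\le z_j^2\sum_{i\in S_j,\ i\ne\max S_j}\frac{\E M_{j,i}^2}{q_i}
\le z_j^2\sum_{m=1}^{d_j-1}\frac1{P_m}\le z_j^2H_{d_j}\le H_d.
\]
By Cauchy--Schwarz over $u$, these terms contribute at most $\sqrt{8NH_dV}$ to \eqref{eq:sum}. Adding the two contributions and substituting $V=n^2\Err$ proves the lemma.\qed

\subsection{Proof of Lemma \ref{lead}}\label{pf:lead}

Let $D=1-P+P\theta=1-P/(1+\Gamma')$. The leaders are independent of $\hat g'$, so $\E\hat g=\bar g$. Conditioning on whether some leader responds,
\[
\E\|\hat g-\bar g\|^2=\Big(\frac{1-P+P\theta^2}{D^2}-1\Big)\|\bar g\|^2+\frac{P\theta^2}{D^2}\,\E\|\hat g'-\bar g\|^2.
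\]
The coefficient of $\|\bar g\|^2$ is a variance, hence nonnegative. We have $\|\bar g\|\le1$ and $\theta^2(1+1/\Gamma')=\theta$. The right side is therefore at most $1/D-1=\big((1+\Gamma')/P-1\big)^{-1}$.\qed

\subsection{Proof of Lemma \ref{spread}}\label{pf:spread}

We first use Hoeffding's projection argument \cite{hoef}. Let $\phi_u(i)=\E[G_\tau\mid\tau_u=i]-\bar g$. The variables $\phi_u(\tau_u)$ are the projections of $G_\tau-\bar g$ onto mutually orthogonal subspaces. Thus
\[
\sum_{u=1}^s\sum_i\pi_i\|\phi_u(i)\|^2\le\E\|G_\tau-\bar g\|^2\le1-\|\bar g\|^2.
\]
Since $f_i-\bar g=\frac1s\sum_u\phi_u(i)$, we get $\sum_i\pi_if_i=\bar g$. By convexity, $\sum_i\pi_i\|f_i-\bar g\|^2\le(1-\|\bar g\|^2)/s$.

Because $p_i=e^{-\ell_i}$, the $J_i$ are unconditionally independent $\mathrm{Poisson}(\ell_i)$ variables, and $\Pr(J\ge1)=b$. Given $J=m\ge1$, the vector $b\hat g$ is distributed as the average of $m$ independent draws of $f_i$ with $i\sim\pi$. Hence $\E\hat g=\bar g$. Put $\kappa(\Lambda)=\Lambda b^{-2}\,\E[J^{-1};J\ge1]$. The law of total variance gives
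\[
\E\|\hat g-\bar g\|^2\le\frac{\|\bar g\|^2}{e^\Lambda-1}+\frac{\kappa(\Lambda)}{s\Lambda}\big(1-\|\bar g\|^2\big)
\le\max\Big\{\frac1{e^\Lambda-1},\frac{\kappa(\Lambda)}{s\Lambda}\Big\}.
\]
For $m\ge1$ we have $1/m\le2/(m+1)$. Since $\Lambda\ge b$,
\[
\E[J^{-1};J\ge1]\le\frac{2(b-\Lambda e^{-\Lambda})}\Lambda\le\frac{2b^2}\Lambda,
\]
so $\kappa\le2$. Similarly, $\frac1m\le\frac1{m+1}+\frac3{(m+1)(m+2)}$ gives $\kappa(\Lambda)\le(1+3/\Lambda)/b^2$, which tends to $1$.\qed

\subsection{Proof of Theorem \ref{main}}\label{pf:main}

\emph{Upper bound in (a).}
Take all $g_j$ equal to the scalar $1$. Then $\hat g/n$ has mean $1$ and vanishes with probability at least $P_k$. By Cauchy--Schwarz its variance is at least $P_k/(1-P_k)$. So, at any load,
\begin{equation}\label{eq:all}
1/\Err\le1/P_k-1.
\end{equation}
The definitions give
\begin{equation}\label{eq:W}
W=T_d+\rho_d(1+T_d)\le(1+\rho_d)(1+T_d),\qquad\omega_1\le W,\qquad N\le p_kW.
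\end{equation}
Since $(2+\sqrt8)^2<24$, Lemma~\ref{conv} and \eqref{eq:all} show that every unbiased code of load at most $d+x$ satisfies
\begin{equation}\label{eq:ub}
(1-x)^2\le24(1+\rho_d)\Phi_d\,\Err.
\end{equation}
Now take $x=0$.

\emph{Lower bound in (a).}
If $T_d\le1$, then $1/P_k\le e^{T_d}/P_{d-1}\le(1+2T_d)/P_{d-1}$. Scheme I therefore has precision at least $\frac12(1/P_k-1)\ge\Phi_d/2$.

Suppose $T_d>1$. Let $s\in[1:d]$ be the largest integer with $P_{d-1}/P_{d-s}\ge1/2$; the value $s=1$ always qualifies. The sequence $y_u=1/P_{d-u}$, $u\in[1:d]$, is decreasing and sums to $H_d$. If $u+s\le d$, the maximality of $s$ gives
\[
y_{u+s}/y_u=p_{d-u-s+1}\cdots p_{d-u}\le p_{d-s}\cdots p_{d-1}<\tfrac12.
\]
Consequently
\[
H_d\le2s/P_{d-1}\le4s/P_{d-s}.
\]
If $s=1$, Scheme I has precision at least $T_d/P_{d-1}\ge H_d(1+T_d)/4$.

If $s\ge2$, then $p_{d-1}\ge1/2$. For $i\ge d$ this gives $\eta_i\le1$, so $\ell_i=\ln(1+\eta_i)\ge\eta_i\ln2$. Hence $\Lambda\ge T_d\ln2$ in \eqref{eq:II}, and
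\[
\frac{s\Lambda}{\kappa(\Lambda)P_{d-s}}\ge\frac{\ln2}8H_dT_d\ge\frac{\ln2}{16}H_d(1+T_d)\ge\frac{H_d(1+T_d)}{24}.
\]
Thus Scheme II has precision at least $\Phi_d/24$.

\emph{Part (b).}
Scheme I gives \eqref{eq:I}. For $d=k$, equality follows from \eqref{eq:all}. For $d=1$, each $S_j$ is a singleton. Let $g_j$ be the $i$th standard basis vector when $S_j=\{i\}$. Then \eqref{eq:test} gives
\[
n=-\E\Big\langle\sum_jv_jg_j,\,(Y_1,\dots,Y_k)\Big\rangle\le\sqrt{VT_1},
\]
so $\Gamma(1)\le T_1$.

For $d\ge2$ we have $\omega_1\le\rho_d(1+T_d)$ and $H_d\le1/((1-p_k)P_{d-1})$. Lemma~\ref{conv} and \eqref{eq:W} yield
\[
\Gamma(d)\le\frac{1+T_d}{P_{d-1}}\cdot\frac{(1+2\rho_d)\big(\sqrt{1+p_k}+\sqrt{8p_k}\big)^2}{1-p_k}.
\]
As $p_k\to0$ and $\rho_d\to0$, the second factor tends to $1$. The first factor tends to infinity, so the term $-1$ in \eqref{eq:I} is negligible.

\emph{Part (c).}
Apply Lemma~\ref{trace} with $m=1$, $X=\I$, $\zeta=\xi$ and $F_1=\operatorname{span}\{1,w_1,\dots,w_k\}$. Use the vector $h$ with coordinates $(Z_j-1)/\sqrt{p^{-d_j}-1}$, each of which has second moment $1$. By \eqref{eq:test},
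\[
\sum_j(p^{-d_j}-1)^{-1/2}\le\sqrt{(k+1)V}.
\]
The function $y\mapsto(p^{-y}-1)^{-1/2}$ is decreasing and convex, because $\ln(p^{-y}-1)$ is increasing and concave. By Jensen's inequality the left side is at least $n(p^{-d}-1)^{-1/2}$. This is the upper bound.

Scheme I has precision at least $(k-d+1)(1-p)p^{-d}$. This gives the factor $1-p$, and settles the case $p\le2/3$. Let $p>2/3$, so that $\ell=\ln(1/p)<0.41$. With $y=s\ell$, the bound \eqref{eq:II} is at least $(1-o(1))\,k\,ye^{-y}p^{-d}$. If $d\ell\ge1$, take $s=\lceil1/\ell\rceil\le d$. Then $1\le y\le1.41$ and $ye^{-y}>1/3$. If $d\ell<1$, take $s=d$. Then $ye^{-y}p^{-d}=y\ge(e^y-1)/2=(p^{-d}-1)/2$.\qed

\subsection{Proof of Theorem \ref{frac}}\label{pf:frac}

For the lower bound on the error, average \eqref{eq:ub}, solved for $\Err$, with the bound $\Err\ge1/(24(1+\rho_{d+1})\Phi_{d+1})$ from Theorem~\ref{main}(a).

For the upper bound, write $T'=T_{d+1}$. Note that $H_{d+1}\le2H_d/p_d$ and $1/p_d\le1+T_d$. If $p_d\ge1/2$ or $T'\le1$, these give $\Phi_{d+1}\le4\Phi_d$. Then $\Gamma(d+x)\ge\Gamma(d)\ge\Phi_{d+1}/96$, as required.

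Suppose now that $p_d<1/2$ and $T'>1$. Then $H_d\le2/P_{d-1}$ and $H_{d+1}\le2/P_d$, so
\[
\Phi_d\le4T_d/P_{d-1},\qquad\Phi_{d+1}\le4T'/P_d.
\]
It suffices to find an unbiased divisible code on workers $d,\dots,k$ with load $1+x$ and error at most
\begin{equation}\label{eq:goal}
6\big((1-x)^2/T_d+p_d/T'\big).
\end{equation}
Indeed, adding workers $1,\dots,d-1$ as leaders multiplies this bound by $P_{d-1}$, which gives error at most $24\Psi$. Split the data into a part $A$ of length $x$ and its complement $A'$. Let $g_A$ and $g_{A'}$ be the integrals of $G$ over them.

\emph{Case $T'\le2\eta_d$.}
Worker $d$ sends $g_A+g_{A'}/q_d$, and workers $d+1,\dots,k$ run the base code on $A$. The master outputs the message of worker $d$ if it arrives, and the base estimate $\hat g_A$ otherwise. The estimation error is
\[
(\I_d/q_d-1)g_{A'}+(1-\I_d)(\hat g_A-g_A).
\]
The two terms are centered and uncorrelated, so the mean square is at most $(1-x)^2/\eta_d+p_d/T'$. Since $T_d\le3\eta_d$, this is at most \eqref{eq:goal}.

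\emph{Case $T'>2\eta_d$.}
Divide workers $d+1,\dots,k$ into two sets by the parity of their index. The $\eta_i$ are nonincreasing, so the two sums of $\eta_i$ differ by at most $\eta_{d+1}<T'/2$. Each sum is therefore at least $T'/4\ge T_d/6$. One set runs the base code on $A'$. The other runs it on $A$, with worker $d$ as a leader for $A$. The two errors are independent and centered, with total mean square at most $6(1-x)^2/T_d+4p_d/T'$.\qed

\subsection{Proof of Theorem \ref{fb}}\label{pf:fb}

We use the standard orthogonal basis formed by products of centered Bernoulli variables. Weights of this kind also appear in estimators for network experiments \cite{cey}.

For each set $S$ of workers with $1\le|S|\le d$, create a piece held by $S$. Give it length and coefficient
\[
x_S=\frac{\prod_{i\in S}\eta_i}{e_1+\dots+e_d},\qquad c_S=1-\prod_{i\in S}\Big(1-\frac{\I_i}{q_i}\Big).
\]
The coefficient $c_S$ has mean $1$ and vanishes when all of $S$ straggles. The variables $c_S-1$ are mutually orthogonal, with variances $\prod_{i\in S}\eta_i^{-1}$. The error is thus at most $\sum_Sx_S^2\prod_{i\in S}\eta_i^{-1}=1/(e_1+\dots+e_d)$. We pass to whole partitions as in Section~\ref{constr}.

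For the converse, note that \eqref{eq:test} still holds with feedback. Expand $Z_j-1=\sum_{\emptyset\ne R\subseteq S_j}Y_R$, where $Y_R=\prod_{i\in R}Y_i$. Fix $1\le u\le m\le d$, and index coordinates by the $u$-element sets $R\subseteq[1:k]$. If $d_j\le m$, let $g_j$ have entry $\binom mu^{-1/2}$ at each $R\subseteq S_j$ and $0$ elsewhere. If $d_j>m$, let $g_j=0$. Then $\|g_j\|\le1$, and the vector $U=(Y_R)_R$ satisfies $\E\|U\|^2=e_u$. Hence
\[
\Big|\sum_{j:\,d_j\le m}\ \sum_{R\subseteq S_j,\ |R|=u}\E[v_jY_R]\Big|
=\binom mu^{1/2}\Big|\E\Big\langle\sum_jv_jg_j,U\Big\rangle\Big|\le\sqrt{\binom mu e_uV}.
\]
Let $n_m=|\{j:d_j\le m\}|$. Summing over $u$ and using \eqref{eq:test} gives $n_m\le\sum_{u=1}^m\sqrt{\binom mu e_uV}$. The load constraint gives $\sum_{m=1}^dn_m\ge\sum_j(d+1-d_j)\ge n$. Together these prove the upper bound.

In the stated asymptotic regime, $e_u=(1+o(1))T_1^u/u!=\Theta(k^u)$ for each $u\le d$. The only term of the upper bound with $u=d$ is $\sqrt{e_d}$. Both bounds therefore equal $(1+o(1))e_d$.\qed

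\end{document}
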